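# The Exact Price of Not Knowing the Prediction Model in Online Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much tracking accuracy a time-varying (TV) optimizer must lose when it is not told which of several prediction models is right. The costs are smooth and strongly convex, and each can be evaluated $C$ times. Let $\rho$ be the optimal contraction factor of $C$ evaluations. The models may be nonlinear and may depend on past decisions. They disagree by a bounded amount and have Lipschitz sensitivity at most $\ell<1/\rho$ to past minimizers. We study the $\mathcal L_2$ gain from the prediction error of the best model to the tracking error. The smallest gain that deterministic optimizers can guarantee, over all finite families of models and all dimensions, is $1/\sqrt{(1-\rho^2)(1-\ell^2)}$ for $\ell\le\rho$ and $1/(1-\rho\ell)$ for $\ell\ge\rho$. With a known model it is always $1/(1-\rho\ell)$. Adaptation is therefore free exactly when $\ell\ge\rho$. The optimal gain is attained by an adaptive law that calls a baseline optimizer once per sample, and the lower bound holds even if Hessians are available. The upper bound allows feedback from the decisions to the data.

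## I. INTRODUCTION

A robot or controller that optimizes over streaming data has time for only a few evaluations of each cost before the next one arrives. *Time-varying* (TV) optimizers therefore predict where the minimizer will move and spend their evaluations on a correction [1], [2]. Their accuracy is then limited by the prediction model. Kim and Hovakimyan [3] treated the model error as an uncertainty and added an $\mathcal L_1$ adaptive term to a baseline optimizer. In continuous time, they obtained an ultimate bound that can be made small by raising the filter bandwidth and the sampling rate. They left feedback through a physical system for future work.

We ask what adaptation can achieve when the sampling rate and the computational budget are fixed. *Can it recover the performance that the baseline would have had with the right model?* There are two obstacles. First, the minimizer is never observed: a small correction may mean a good prediction, or a large error in a flat direction of the cost. Second, the baseline can be run from only one point per sample, whereas each candidate model would have produced its own trajectory.

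**Statement of Contributions:** We answer the question exactly for sampled, smooth, strongly convex problems. Suppose the baseline contracts the distance to the current minimizer by a factor $\rho$. Consider $K$ models that disagree by at most $D$ and have sensitivity at most $\ell<1/\rho$. A model that predicts from measured data alone has $\ell=0$, and one that adds a given displacement to the last minimizer has $\ell=1$. Define

$$
\Gamma(\rho,\ell):=\begin{cases}\dfrac{1}{\sqrt{(1-\rho^2)(1-\ell^2)}}, & 0\le \ell\le\rho,\\[3mm] \dfrac{1}{1-\rho\ell}, & \rho\le\ell<1/\rho .\end{cases}\tag{1}
$$

*Performance:* Let $e$ be the tracking error and $\sigma^i$ the prediction error of model $i$. Our adaptive optimizer satisfies

$$
\|e\|_N\le\Gamma(\rho,\ell)\min_i\|\sigma^i\|_N+O_{\rho,\ell}\big(D(1+\sqrt{\log K})\big)
$$

for every horizon $N$, where $\|\cdot\|_N$ is the $\mathcal L_2$ norm up to time $N$. If some model has bounded prediction error, the decisions also stay in an explicit tube (Theorem 1).

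*Optimality:* Let $\rho$ be the optimal contraction factor of $C$ evaluations. No deterministic optimizer with that budget guarantees a smaller gain for all finite families and dimensions, even if each evaluation returns all derivatives. An unknown constant offset in a linear model already forces this gain. In infinite dimension, it does so for randomized optimizers too (Theorem 2). For $C=1$, $\ell=0$ and condition number $\kappa$, not knowing the model costs exactly the factor $(\kappa+1)/(2\sqrt\kappa)$. For $\ell=1$ it costs nothing.

*Feedback:* The upper bounds hold along every trajectory, so the data may react to the decisions. Suppose the minimizer follows an unknown continuous law on a known compact convex set, with sensitivity below $1/\rho$. Then a countable family of models gives zero asymptotic mean-square error, however strongly the decisions enter that law (Corollary 2). For $\rho\le\ell<1/\rho$, we also find the critical gain of unmodeled feedback for deterministic optimizers (Corollary 3).

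**Related work:** With a fixed predictor, bounds of the form $1/(1-\rho\ell)$ are standard; see [4, Theorem 3.7] for polynomial extrapolation. Learning the predictor online is proposed in [5, Section 5.2], where its analysis is left open. Internal-model designs assume a known exosystem [6], [7], and [7] names nonlinear models and online estimation as extensions. Linear models are identified from gradient data in [8], [9].

The closest upper bounds come from online learning. Hall and Willett [10] and Zhang, Lu and Zhou [11] bound dynamic regret using nonexpansive dynamical models, and [10] aggregates a family of them. Their bounds grow like $\sqrt N$ even when a model is exact. For $\ell=0$, aggregating predictions and converting cost gaps into distances gives the gain $\sqrt\kappa$. Our criterion is borrowed from minimax adaptive control [12].

Madden, Becker and Dall'Anese [13] proved a tracking lower bound of order $\sqrt\kappa$ for bounded drift by moving a hard quadratic along a chain of coordinates. Their methods may query old costs, which ours may not. We use their idea of a moving chain, the resisting oracle of [14], and the exact static complexity of Drori and Taylor [15], [16]. Our weights are standard exponential weights [17]. The new ingredients are the predictor update (8), which removes the unobserved minimizer from the comparison between models, and a construction that keeps many models indistinguishable for all time.

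**Notation:** The decision space $\mathcal H$ is a real Hilbert space, usually $\mathbb R^{n_v}$. Let $[p]:=\{1,\dots,p\}$. For a sequence $x=(x_n)_{n\ge1}$, let $\|x\|_N^2:=\sum_{n\le N}\|x_n\|^2$ and $\operatorname{rms}(x):=\limsup_N\|x\|_N/\sqrt N$. Given $0<m_f<L_f$, let $\mathcal F$ be the class of $m_f$-strongly convex functions with $L_f$-Lipschitz gradient, and let $\kappa:=L_f/m_f$.

## II. PRELIMINARIES

Consider costs $\Phi_1,\Phi_2,\ldots\in\mathcal F$ on $\mathcal H$ with minimizers $v_n^\star$. At sample $n$, an *optimizer with budget $C$* commits to a decision $v_n$. It then queries $\Phi_n$ at $C$ adaptively chosen points. Each query returns the value and all existing derivatives at that point. Earlier costs cannot be queried again. Memory and other computation are unlimited. The tracking error is $e_n:=v_n^\star-v_n$.

**Definition 1.** A *prediction model* is a sequence of maps $\psi_n:\mathcal H^{n-1}\to\mathcal H$, with $\psi_n$ available before $v_n$ is chosen. Its *prediction error* is

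$$
\sigma_n:=v_n^\star-\psi_n(v_1^\star,\dots,v_{n-1}^\star).
$$

It has *sensitivity at most* $\ell$ if there are numbers $l_j\ge0$ with $\sum_j l_j\le\ell$ such that, for all $n,y,y'$,

$$
\|\psi_n(y)-\psi_n(y')\|\le\sum_{j=1}^{n-1}l_j\,\|y_{n-j}-y'_{n-j}\|.\tag{2}
$$

The map $\psi_n$ may depend in any way on measured data and past decisions. Only its dependence on the unobserved minimizers is restricted. For example, an Euler step $y_{n-1}+T_s\,p_n(y_{n-1})$ along a predicted velocity, the sampled analogue of the prediction term in [2], [3], has $\ell=1+T_s\sup_n\operatorname{Lip}(p_n)$. We set $y_0=0$ whenever a formula needs it.

**Definition 2.** An optimizer has *gain* $\gamma$ on a family $\{\psi^i\}$ if there is a finite *bias* $b$ such that $\|e\|_N\le\gamma\|\sigma^i\|_N+b$ for all $i$, all $N$ and all cost sequences in $\mathcal F$. For a randomized optimizer, the left side is replaced by its expectation.

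**Problem Statement:** Given $C$, $\kappa$ and $\ell$, find the smallest gain that can be achieved in every dimension, on every finite family of models with bounded disagreement and sensitivity at most $\ell$.

### A. Prediction-Correction with a Known Model

**Assumption 1.** There are a known $\rho\in(0,1)$ and a baseline optimizer that, started at any $v$ at sample $n$, returns a point $z$ with $\|v_n^\star-z\|\le\rho\|v_n^\star-v\|$.

Let $z_n$ be the output of the baseline started at $v_n$. With a single model, the usual choice is $v_n=\psi_n(z_1,\dots,z_{n-1})$. By (2) and Young's convolution inequality, $\|e\|_N\le\|\sigma\|_N+\rho\ell\|e\|_N$. Hence, if $\rho\ell<1$,

$$
\|e\|_N\le\frac{\|\sigma\|_N}{1-\rho\ell}.\tag{3}
$$

This is the performance that adaptation should recover.

### B. The Optimal Static Contraction

Let $Q_0:=0$ and

$$
Q_{k+1}:=\frac{(1+\kappa^{-1})Q_k+2+2\sqrt{(1+Q_k)(1+Q_k/\kappa)}}{(1-\kappa^{-1})^2},\qquad \rho_C:=\frac1{\sqrt{1+Q_C/\kappa}}.\tag{4}
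$$

The number $\rho_C\in(0,1)$ is continuous in $\kappa$, and $\rho_1=(\kappa-1)/(\kappa+1)$. We use two published results.

**Fact 1** ([15, Theorem 3]). The Information-Theoretic Exact Method (ITEM), with $C$ gradient evaluations, satisfies Assumption 1 on $\mathcal F$ with $\rho=\rho_C$. Its iterates lie in the starting point plus the span of the gradients seen so far.

This holds in any $\mathcal H$, as one sees by restricting the cost to a finite-dimensional subspace containing the iterates, the gradients and the minimizer.

**Fact 2** ([16, Theorems 3 and 4, Corollary 4, Appendix A]; the constant is identified in [15, Section 2.3]). There is $F\in\mathcal F$ on $\mathbb R^{C+1}$ whose minimizer $x^\circ\ne0$ satisfies $|x^\circ_{C+1}|\ge\rho_C\|x^\circ\|$, and such that, for each $j\in[C]$,

$$
x_j=\dots=x_{C+1}=0\quad\Longrightarrow\quad\partial_kF(x)=0\ \text{ for all }k>j.\tag{5}
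$$

By (5), the output of ITEM started at the origin has last coordinate zero. Fact 1 therefore gives the equality $|x^\circ_{C+1}|=\rho_C\|x^\circ\|$.

## III. MINIMAX ADAPTIVE OPTIMIZATION

### A. Algorithm and Architecture

**Assumption 2.** The family $\{\psi^i\}$ is finite or countable. Model $i$ has sensitivity at most a known $\ell_i<1/\rho$. For a known $D>0$, we have $\|\psi^i_n(y)-\psi^k_n(y)\|\le D$ for all $i,k,n,y$.

Neither the minimizers nor the prediction errors are assumed bounded. Choose priors $\pi_i>0$ with sum one and a constant $\beta>0$. Let

$$
R:=\frac{D}{1-\rho},\qquad \lambda_i:=\frac{\rho}{\max(\rho,\ell_i)}\in(0,1].
$$

The optimizer has three components: i) a predictor for each model, ii) an adaptation law that mixes the predictions, and iii) a single run of the baseline. At sample $n$, it computes

$$
w_n^i=\psi_n^i(x_1^i,\dots,x_{n-1}^i),\tag{6}
$$

$$
v_n=\sum_i p_n^i\,w_n^i,\qquad p_n^i=\frac{\pi_i\exp(\alpha_nG_{n-1}^i)}{\sum_k\pi_k\exp(\alpha_nG_{n-1}^k)}.\tag{7}
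$$

It runs the baseline from $v_n$, obtains $z_n$ and the correction $u_n:=z_n-v_n$, and updates

$$
x_n^i=z_n+\lambda_i(w_n^i-v_n),\tag{8}
$$

$$
G_n^i=G_{n-1}^i+\langle u_n,\,w_n^i-v_n\rangle .\tag{9}
$$

Here $G_0^i=0$, $\alpha_n:=\beta/(RS_{n-1})$, and $S_n:=(R^2+\|u\|_n^2)^{1/2}$, so that $S_0=R$.

In (8), predictor $i$ does not restart from the corrected point. It keeps the fraction $\lambda_i$ of its disagreement with the decision. This makes the unobserved term $\langle e_n,w_n^i-v_n\rangle$ cancel in the analysis, leaving the observed score (9).

### B. Performance and Optimality Analysis

Let

$$
\Lambda(\ell):=\frac1{1-\rho\max(\rho,\ell)},\qquad B_i:=2+\frac\beta4+\frac1\beta\log\frac1{\pi_i}.
$$

For $K\ge2$ models, $\pi_i=1/K$ and $\beta=2\sqrt{\log K}$ give $B_i=2+\sqrt{\log K}$.

**Theorem 1.** Under Assumptions 1 and 2, the optimizer (6)–(9) satisfies, for every model $i$ and every $N$,

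$$
\|e\|_N\le\Gamma(\rho,\ell_i)\,\|\sigma^i\|_N+5\Lambda(\ell_i)B_iR.\tag{10}
$$

Moreover, if $\|\sigma_n^i\|\le\Delta_\sigma$ for all $n$, then

$$
\|e_n\|\le\frac{\Delta_\sigma+2R}{1-\rho\ell_i}\quad\text{for all }n.\tag{11}
$$

Both bounds hold even if the costs and models depend on past decisions.

*Proof.* See Appendix B.

The proof uses the costs only through Assumption 1. It therefore also applies to constrained problems with a contracting baseline, such as projected gradient descent.

When the uncertainty is linear in a parameter, the predictors collapse to one filter. Consider

$$
\psi_n^\theta(y)=Ay_{n-1}+\bar\psi_n+\Psi_n\theta,\qquad\|A\|\le\ell<1/\rho,\quad\|\Psi_n\|\le D/2,\tag{12}
$$

where $\theta$ ranges over the unit ball of a Hilbert space. Let $\lambda:=\rho/\max(\rho,\ell)$. Starting from $z_0=0$, $\Xi_0=0$ and $\theta_0=\theta_1=0$, run

$$
\begin{aligned}
v_n&=Az_{n-1}+\bar\psi_n+\Psi_n\theta_n+\lambda A\,\Xi_{n-1}(\theta_n-\theta_{n-1}),\\
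\Xi_n&=\lambda A\,\Xi_{n-1}+\Psi_n,\qquad \chi_n=\Xi_n^{\intercal}u_n,\\
\theta_{n+1}&=\operatorname{Proj}\big(\theta_n+\sqrt2\,\chi_n/\|\chi\|_n\big).
\end{aligned}\tag{13}
$$

The projection is onto the unit ball, and no step is taken while $\|\chi\|_n=0$. The last line is online gradient ascent [18] with the step size of [19]. Filtered regressors such as $\Xi_n$ are familiar from adaptive observers [20].

**Corollary 1.** Under Assumption 1, the optimizer (13) has gain $\Gamma(\rho,\ell)$ on the family (12). Its bias is at most $10\Lambda(\ell)R$, whatever the number of parameters.

*Proof.* See Appendix D.

For the converse, we need only the simplest instance of (12), an unknown constant offset:

$$
\psi_n^c(y)=\ell\,y_{n-1}+c,\qquad\|c\|\le1.\tag{14}
$$

**Theorem 2.** Let $C\ge1$, $\rho=\rho_C$, $0\le\ell<1/\rho$ and $\varepsilon\in(0,1)$. In each statement below, the optimizer has budget $C$, the costs are $C^\infty$ members of $\mathcal F$, and $\|\sigma_1^c\|\le2$.

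(a) There are a dimension $n_v$ and a finite set of offsets with the following property. For every deterministic optimizer, there are costs on $\mathbb R^{n_v}$ and an offset $c$ in the set such that

$$
\|e_n\|\ge1\ \text{ for all }n,\qquad\liminf_{N\to\infty}\frac{\|\sigma^c\|_N}{\sqrt N}\le\frac1{\Gamma(\rho,\ell)}+\varepsilon .
$$

(b) Let the offset $c=0$ be known. There is a dimension $n_v$ such that every deterministic optimizer has $\|e_n\|\ge1$ for all $n$ on some costs with $\|\sigma_n^c\|\le1-\rho\ell+\varepsilon$ for all $n\ge2$.

(c) Let $\mathcal H$ be separable and infinite-dimensional. For every randomized optimizer and every $N$, there are an offset $c$ and nonrandom costs with $\|\sigma_n^c\|\le1/\Gamma(\rho,\ell)+\varepsilon$ for $2\le n\le N$, such that $\min_{n\le N}\|e_n\|\ge1-\varepsilon$ with probability at least $1-\varepsilon$.

*Proof.* See Appendix C.

Take ITEM as the baseline. Theorems 1 and 2(a) show that $\Gamma(\rho_C,\ell)$ is the exact answer to the Problem Statement for deterministic optimizers. By Corollary 1 and Theorem 2(c), it is also the exact optimal gain of randomized optimizers on (14) in infinite dimension. By (3) and Theorem 2(b), the answer for a single known model is $1/(1-\rho_C\ell)$. Since

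$$
(1-\rho\ell)^2-(1-\rho^2)(1-\ell^2)=(\rho-\ell)^2,
$$

adaptation has a strictly positive price exactly when $\ell<\rho_C$. Both gains diverge as $\ell\uparrow1/\rho_C$. For $\ell\ge1/\rho_C$, no finite gain can therefore be guaranteed deterministically for all models and dimensions.

**Remark 1.** The order $\sqrt{\log K}$ of the bias is also necessary for deterministic optimizers. Take $\mathcal H=\mathbb R$ and $K=2^T$ models with $\ell=0$ that predict all sequences of values $\pm D/2$ for $T$ samples. At each sample, place the minimizer at the value farther from $v_n$. One model is then exact, while $\|e\|_T\ge(D/2)\sqrt{\log_2K}$.

**Remark 2.** The gain is optimal in the worst case over models of a given sensitivity, and a particular family may allow a smaller one. The hard costs change their Hessians between samples, and their third derivatives may be large. Theorem 2 thus does not conflict with the local behavior of Newton steps under a prescribed third-derivative bound, as assumed in [3]. The tube (11) is not claimed to be optimal.

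### C. Feedback with an Unknown System

Let $Y\subset\mathbb R^{n_v}$ be compact and convex, and let $\mathcal S$ be a compact metric space. Suppose $v_n^\star\in Y$, and let $s_n\in\mathcal S$ be data measured before $v_n$ is chosen. The data may contain the state of a plant and the previous decision.

**Corollary 2.** Under Assumption 1, there is one optimizer, with decisions in $Y$ and depending only on $Y$, $\mathcal S$ and the baseline, that has the following property. Suppose

$$
v_n^\star=\psi(v_{n-1}^\star,s_n)+\sigma_n,\qquad n\ge2,
$$

where $\psi:Y\times\mathcal S\to Y$ is continuous and $\ell$-Lipschitz in its first argument, with $\rho\ell<1$. Then

$$
\operatorname{rms}(e)\le\Gamma(\rho,\ell)\operatorname{rms}(\sigma).
$$

Neither $\psi$ nor $\ell$ is known to this optimizer. It uses countably many predictors, so the statement concerns the number of cost evaluations and not the running time.

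Feedback that no model captures appears in the prediction error. We describe it by the inequality

$$
\|\sigma^i\|_N\le\gamma_u\|e\|_N+b_0\quad\text{for all }N.\tag{15}
$$

**Corollary 3.** Under the assumptions of Theorem 1, if (15) holds for some $i$ with $\gamma_u\Gamma(\rho,\ell_i)<1$, then $\sum_n\|e_n\|^2<\infty$. Conversely, let $\ell<1/\rho_C$ and $\gamma_u>1-\rho_C\ell$. In a suitable finite dimension, every deterministic optimizer with budget $C$ has $\|e_n\|\ge1$ for all $n$ on some costs that satisfy (15), with $b_0=2$ and one known model of sensitivity $\ell$.

For $\rho_C\le\ell<1/\rho_C$, the critical loop gain is therefore exactly $1-\rho_C\ell$, whether or not the model is known.

*Proofs.* See Appendix D.

## IV. EXAMPLES

Both examples are analytical. They use one gradient step per sample, so $\rho=(\kappa-1)/(\kappa+1)$.

### A. Example 1: Choosing a Warm Start

Let $\ell=0$ and $s:=\sqrt{1-\rho^2}$. In the plane, let $O_\pm$ be the reflection that exchanges the unit vectors $(s,\pm\rho)$ and $(0,\mp1)$. Consider the two quadratics with minimizers $(s,\pm\rho)$ and Hessians $\frac12(m_f+L_f)(I+\rho O_\pm)$. Both belong to $\mathcal F$, and both have gradient $(-\sqrt{m_fL_f},0)$ at the origin.

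Suppose two models predict $(0,\rho)$ and $(0,-\rho)$. The right model has error $s$. Their midpoint has error $1$, and its gradient does not show which model is right. The ratio of these errors is $\Gamma(\rho,0)$. Theorem 2 shows that, with more models and dimensions, no choice of queries avoids it. For a general budget, (4) gives $\Gamma(\rho_C,0)=\sqrt{1+\kappa/Q_C}$.

For $\kappa=100$ and $C=1$, the optimal gains are as follows.

| Sensitivity $\ell$ | Known model | Unknown model |
|---|---|---|
| 0 | 1 | 5.05 |
| 0.5 | 1.96 | 5.83 |
| 1 | 50.5 | 50.5 |

### B. Example 2: A Goal That Reacts to the Robot

Suppose the minimizer is a goal that stays in a known compact convex set $Y$ and reacts to the robot's last decision:

$$
v_n^\star=v_{n-1}^\star+T_s\,f(v_{n-1}^\star,v_{n-1}).
$$

The map $f$ is unknown, continuous, and $\ell_f$-Lipschitz in its first argument. Apply Corollary 2 with $s_n=v_{n-1}$, $\psi(y,v)=\operatorname{Proj}_Y(y+T_sf(y,v))$ and $\ell=1+T_s\ell_f$. It gives $\operatorname{rms}(e)=0$ whenever

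$$
T_s\ell_f<\frac2{\kappa-1}.
$$

The sampling period is fixed, and no bound is placed on the gain from the decision to the goal.

## V. CONCLUSIONS

We found the exact worst-case $\mathcal L_2$ gain of deterministic TV optimizers for smooth strongly convex costs when the prediction model is one of finitely many candidates with bounded disagreement. If the sensitivity lies in $[\rho_C,1/\rho_C)$, adaptation recovers the gain of a known model. Below $\rho_C$, a model error can stay hidden from the cost evaluations, and (1) gives the resulting loss.

Open questions include the optimal pointwise tube, randomized optimizers in a fixed finite dimension, and barrier costs whose baselines contract only in a local norm.

## REFERENCES

[1] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," *Proc. IEEE*, vol. 108, no. 11, 2020.

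[2] M. Fazlyab, S. Paternain, V. M. Preciado, and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," *IEEE Trans. Autom. Control*, vol. 63, no. 7, 2018.

[3] J. Kim and N. Hovakimyan, "$\mathcal L_1$ adaptive optimizer for online time-varying convex optimization," arXiv:2409.16583, 2024.

[4] T. Kamijima, N. Marumo, and A. Takeda, "A simple yet highly accurate prediction-correction algorithm for time-varying optimization," arXiv:2504.05798, 2025.

[5] T. Kamijima, N. Marumo, and A. Takeda, "A regression-based prediction-correction method for stochastic time-varying optimization problems," arXiv:2512.15205, 2025.

[6] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

[7] B. Van Scoy and G. Bianchin, "Convex synthesis of first-order methods for time-varying smooth strongly convex optimization," arXiv:2604.09926, 2026.

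[8] W. J. A. van Weerelt, L. Zhang, S. Zhang, and N. Bastianello, "Self-identifying internal model-based online optimization," arXiv:2511.20411, 2025.

[9] S. Tripathi, F. Pasqualetti, and M. Raissi, "Online optimization with unknown time-varying parameters using noisy gradient measurements," arXiv:2605.22251, 2026.

[10] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, 2015.

[11] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *Proc. NeurIPS*, 2018.

[12] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," in *Proc. Learning for Dynamics and Control*, 2021.

[13] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

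[15] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, vol. 199, 2023. Numbering as in arXiv:2101.09741.

[16] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022. Numbering as in arXiv:2101.09740.

[17] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *J. Mach. Learn. Res.*, vol. 15, 2014.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[19] M. Streeter and H. B. McMahan, "Less regret via online conditioning," arXiv:1002.4862, 2010.

[20] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, 1977.

## APPENDIX

### A. Lemmas for Theorem 1

**Lemma 1.** The optimizer (6)–(9) is well defined. For all $i,k,n$, we have $\|w_n^i-w_n^k\|\le R$ and $\|w_n^i-v_n\|\le R$.

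*Proof.* Suppose the claim holds at all samples before $n$. Order $i,k$ so that $\ell_i\le\ell_k$, which gives $\lambda_k\le\lambda_i$. For $j<n$,

$$
x_j^i-x_j^k=\lambda_i\Big[\frac{\lambda_k}{\lambda_i}(w_j^i-w_j^k)+\Big(1-\frac{\lambda_k}{\lambda_i}\Big)(w_j^i-v_j)\Big],
$$

so $\|x_j^i-x_j^k\|\le\lambda_iR$. Since $\ell_i\lambda_i\le\rho$,

$$
\|w_n^i-w_n^k\|\le\|\psi_n^i(x^i)-\psi_n^i(x^k)\|+D\le\rho R+D=R.
$$

The scores $G_{n-1}^i$ are bounded uniformly in $i$, so the sums in (7) converge. The second bound follows because $v_n$ is an average of the $w_n^k$. ∎

**Lemma 2.** Suppose Assumption 1 holds, and let the decisions $v_n$ be arbitrary. Fix a model of sensitivity at most $\ell<1/\rho$, and generate $w,x$ by (6) and (8) with $\lambda=\rho/\max(\rho,\ell)$. Then

$$
\|e\|_N^2\le\Gamma(\rho,\ell)^2\|\sigma\|_N^2+2\Lambda(\ell)\sum_{n\le N}\langle u_n,w_n-v_n\rangle .
$$

*Proof.* Note that $\rho^2<\lambda\le1$ and $\lambda\ell^2<1$. Omit the index $n$ and let $a:=w-v$. Then $v^\star-w=e-a$ and $v^\star-x=e-u-\lambda a$. Expanding the squares, the terms in $\langle e,a\rangle$ cancel:

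$$
\lambda\|v^\star-w\|^2-\|v^\star-x\|^2=\lambda\|e\|^2-\|e-u\|^2-2\lambda\langle u,a\rangle+\lambda(1-\lambda)\|a\|^2 .
$$

The last term is nonnegative, and $\|e-u\|\le\rho\|e\|$ by Assumption 1. Summing over $n$ gives

$$
(\lambda-\rho^2)\|e\|_N^2\le\lambda\|v^\star-w\|_N^2-\|v^\star-x\|_N^2+2\lambda\sum_{n\le N}\langle u_n,a_n\rangle.\tag{16}
$$

By (2) and Young's convolution inequality, $\|v^\star-w\|_N\le\|\sigma\|_N+\ell\|v^\star-x\|_N$. The first two terms on the right of (16) are therefore together at most

$$
\max_{t\ge0}\big\{\lambda(\|\sigma\|_N+\ell t)^2-t^2\big\}=\frac{\lambda\|\sigma\|_N^2}{1-\lambda\ell^2}.
$$

Divide by $\lambda-\rho^2$. We have $\lambda/(\lambda-\rho^2)=\Lambda(\ell)$, and $\Lambda(\ell)/(1-\lambda\ell^2)=\Gamma(\rho,\ell)^2$ in both cases of (1). ∎

**Lemma 3.** For all $i$ and $N$, $G_N^i\le B_iR\,(R+\|u\|_N)$.

*Proof.* We follow the usual analysis of exponential weights [17]. The function

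$$
W_n(\alpha):=\frac1\alpha\log\sum_i\pi_i\exp(\alpha G_n^i)
$$

is nondecreasing in $\alpha>0$ by the power mean inequality, and $\alpha_{n+1}\le\alpha_n$. Hence

$$
W_n(\alpha_{n+1})\le W_n(\alpha_n)=W_{n-1}(\alpha_n)+\delta_n,
$$

where

$$
\delta_n:=\frac1{\alpha_n}\log\sum_ip_n^i\exp\big(\alpha_n\langle u_n,w_n^i-v_n\rangle\big).
$$

Under $p_n$, the numbers $\langle u_n,w_n^i-v_n\rangle$ have mean zero. By Lemma 1, they lie in an interval of length $R\|u_n\|$. If $u_n\ne0$, Hoeffding's lemma and the bound $\delta_n\le R\|u_n\|$ give

$$
\delta_n\le R\|u_n\|^2\min\Big\{\frac{\beta/8}{S_{n-1}},\frac1{\|u_n\|}\Big\}\le\frac{(1+\beta/8)R\|u_n\|^2}{S_{n-1}+\|u_n\|}\le\Big(2+\frac\beta4\Big)R\,(S_n-S_{n-1}).
$$

The last step uses $S_n\le S_{n-1}+\|u_n\|$ and $\|u_n\|^2\le2S_n(S_n-S_{n-1})$. The resulting bound also holds if $u_n=0$. Since $W_0=0$,

$$
G_N^i\le W_N(\alpha_{N+1})+\frac{\log(1/\pi_i)}{\alpha_{N+1}}\le B_iRS_N\le B_iR\,(R+\|u\|_N).\qquad∎
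$$

### B. Proof of Theorem 1

Write $\Lambda=\Lambda(\ell_i)$ and $\Gamma=\Gamma(\rho,\ell_i)$. Assumption 1 gives $\|u_n\|\le2\|e_n\|$. Lemmas 2 and 3 then yield

$$
\|e\|_N^2\le\Gamma^2\|\sigma^i\|_N^2+2\Lambda B_iR^2+4\Lambda B_iR\,\|e\|_N .
$$

For nonnegative numbers, $t^2\le a+bt$ implies $t\le\sqrt a+b$. Thus

$$
\|e\|_N\le\Gamma\|\sigma^i\|_N+\big(\sqrt{2\Lambda B_i}+4\Lambda B_i\big)R .
$$

Since $\Lambda B_i\ge2$, this proves (10).

Lemma 1 gives $\|v_j^\star-x_j^i\|\le\rho\|e_j\|+\lambda_iR$. Using (2) and $\ell_i\lambda_i\le1$, we get

$$
\|e_n\|\le R+\|v_n^\star-w_n^i\|\le2R+\Delta_\sigma+\rho\ell_i\max_{j<n}\|e_j\|,
$$

where an empty maximum is zero. Induction proves (11). Every step concerns only the realized sequences, so feedback is allowed. ∎

### C. Proof of Theorem 2

We first modify the function of Fact 2 so that derivatives of every order reveal only one new coordinate per query.

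**Lemma 4.** For every $\eta>0$, there are $\tau>0$ and a convex $C^\infty$ function $g$ on $\mathbb R^{C+1}$, with $(L_f-m_f)$-Lipschitz gradient, such that:

(i) For $j\in[C]$, $g(x)=g(x_1,\dots,x_j,0,\dots,0)$ whenever $|x_k|<\tau$ for all $k\ge j$.

(ii) The minimizer of $\frac{m_f}2\|x\|^2+g(x)$ is a unit vector $(\bar x_1,\dots,\bar x_C,r)$ with $r\in(0,1)$ and $|r-\rho_C|<\eta$.

*Proof.* Take $m'\in(m_f,L_f)$, and let $F$ be given by Fact 2 for the constants $(m',L_f)$. The function $g_0:=F-\frac{m_f}2\|\cdot\|^2$ is $(m'-m_f)$-strongly convex, has $(L_f-m_f)$-Lipschitz gradient, and satisfies (5). For $t>0$, let

$$
J:=\frac{L_f-m_f}{m'-m_f}>1,\qquad t_k:=t(4J)^k,
$$

$$
g_1(x):=\min\{g_0(x-y):|y_k|\le t_k\text{ for all }k\}.
$$

Infimal convolution with the indicator of a compact convex set preserves convexity and the Lipschitz bound on the gradient.

Fix $j\in[C]$ and $x$ with $|x_k|\le t_k/2$ for all $k\ge j$. Relax the minimization by dropping the constraints on $y_k$ for $k>j$. The relaxed value does not depend on $x_{j+1},\dots,x_{C+1}$. Let $y$ attain it, and put $p:=x-y$. Then $|p_j|\le2t_j$, and the tail $(p_{j+1},\dots,p_{C+1})$ minimizes $g_0(p_1,\dots,p_j,\cdot)$.

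Apply (5) at $(p_1,\dots,p_{j-1},0,\dots,0)$. By smoothness, the gradient of $g_0(p_1,\dots,p_j,\cdot)$ at zero has norm at most $(L_f-m_f)|p_j|$. By strong convexity, the tail of $p$ has norm at most $J|p_j|\le t_{j+1}/2$. Hence $|y_k|\le t_k$ for $k>j$, and the relaxed value equals $g_1(x)$.

Let $g$ be the convolution of $g_1$ with a smooth probability density supported in the ball of radius $t$. Since $t_k\ge4t$, property (i) holds with $\tau=t$. As $t\to0$, $g\to g_0$ locally uniformly. By strong convexity, the minimizer of $\frac{m_f}2\|\cdot\|^2+g$ then tends to that of $F$.

Choose $m'$ close to $m_f$, and then $t$ small. The absolute value of the last coordinate of this minimizer, divided by its norm $\varsigma$, is then as close to $\rho_C$ as we wish. Replace $g(x)$ by $g(\varsigma x)/\varsigma^2$, rescale $\tau$, and reflect the last coordinate if necessary. This gives (ii). ∎

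**Parameters.** Take $g$ from Lemma 4, with $r$ so close to $\rho_C$ that $r\ell<1$. Let $\nu:=\min(\ell,r)$ in parts (a) and (c), and $\nu:=r$ in part (b). Define

$$
b:=\sqrt{\frac{r^2-\nu^2}{1-\nu^2}},\qquad\delta:=(1-\ell\nu)\sqrt{\frac{1-r^2}{1-\nu^2}}.
$$

Then $\delta=1/\Gamma(r,\ell)$ in (a) and (c). In (b), $\delta=1-r\ell$ and $b=0$. By continuity, we may choose $r$ so that $\delta$ is within $\varepsilon/3$ of its value at $r=\rho_C$. Next choose integers $M,K\ge1$ with

$$
(2+\ell)\nu^M\le\frac\varepsilon3,\qquad2(1+\ell)\,b\sqrt{\frac{2C+1}K}\le\frac\varepsilon3,\tag{17}
$$

taking $K=1$ if $b=0$.

For (a) and (b), let $n_v>K+(M+1)(2C+1)$, and fix orthonormal vectors $a_1,\dots,a_K$. The offsets are $c_i:=(1-\ell)b\,a_i$. They lie in the unit ball, because $b\le1$ and $b>0$ forces $\ell<1$.

**The answers.** Fix a deterministic optimizer. We construct its entire run, together with centers $k_n$ and unit directions $d_{n,1},\dots,d_{n,C}$. Let $q_{n,j}$ be its $j$th query at sample $n$, and let

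$$
V_n:=\operatorname{span}\{v_n-k_n,\ q_{n,j}-k_n,\ d_{n,j}:j\in[C]\},\qquad\dim V_n\le2C+1.
$$

Set $k_1=0$. After receiving $q_{n,j}$, choose $d_{n,j}$ orthogonal to

- all the $a_i$;
- the spaces $V_{n'}$ with $\max(1,n-M)\le n'<n$;
- $v_n-k_n$, the vectors $q_{n,j'}-k_n$ with $j'\le j$, and the $d_{n,j'}$ with $j'<j$.

The dimension is large enough for this. Answer the query with the value and derivatives of

$$
v\mapsto\frac{m_f}2\|v-k_n\|^2+g\big(\langle d_{n,1},v-k_n\rangle,\dots,\langle d_{n,j},v-k_n\rangle,0,\dots,0\big).\tag{18}
$$

At the end of the sample, set

$$
\xi_n:=\sum_{j\in[C]}\bar x_j\,d_{n,j},\qquad k_{n+1}:=\ell(k_n+\xi_n).
$$

Then $\|\xi_n\|^2=1-r^2$, $\xi_n\in V_n$, and $\xi_{n+j}\perp V_n$ for $j\in[M]$.

**The costs.** We now give $K$ cost sequences, each consistent with all these answers. Let

$$
h_n^i:=b\,a_i+\sum_{j=1}^M\nu^j\xi_{n+j}.
$$

The summands are orthogonal, and $(1-r^2)\nu^2/(1-\nu^2)=r^2-b^2$. Thus $\|h_n^i\|^2=r^2-\nu^{2M}(r^2-b^2)$, which gives $0\le r-\|h_n^i\|\le\nu^M$.

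Let $P_n$ be the orthogonal projection onto $V_n$, so that $P_nh_n^i=bP_na_i$. Let $\zeta_n^i$ be the unit vector in the direction of $h_n^i-P_nh_n^i$, or any unit vector in $V_n^\perp$ if this difference vanishes. The vector $\epsilon_n^i:=r\zeta_n^i-h_n^i$ satisfies

$$
\|\epsilon_n^i\|\le r-\|h_n^i-P_nh_n^i\|+\|P_nh_n^i\|\le\nu^M+2b\|P_na_i\|.\tag{19}
$$

Define

$$
\Phi_n^i(v):=\frac{m_f}2\|v-k_n\|^2+g\big(\langle d_{n,1},v-k_n\rangle,\dots,\langle d_{n,C},v-k_n\rangle,\langle\zeta_n^i,v-k_n\rangle\big).\tag{20}
$$

The $C+1$ directions are orthonormal, so $\Phi_n^i\in\mathcal F$. At $q_{n,j}$, the arguments of $g$ in positions $j,\dots,C+1$ vanish. By Lemma 4(i), the functions (18) and (20) agree near $q_{n,j}$. The optimizer therefore makes the constructed run on $(\Phi_n^i)_{n\ge1}$, for every $i$.

**The errors.** By Lemma 4(ii), the minimizer of $\Phi_n^i$ is

$$
v_n^\star=k_n+\xi_n+r\zeta_n^i=k_n+\xi_n+h_n^i+\epsilon_n^i.
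$$

The unit vector $\xi_n+r\zeta_n^i$ is orthogonal to $v_n-k_n$. Hence $\|e_n\|\ge1$ for all $n$ and $i$.

Let $\sigma^i$ be the prediction error of the offset $c_i$ on the $i$th cost sequence. Then $\|\sigma_1^i\|\le2$. In $v_{n+1}^\star-\ell v_n^\star-c_i$, the terms in $k_n$, $\xi_n$ and $a_i$ cancel, leaving

$$
\sigma_{n+1}^i=(1-\ell\nu)\sum_{j=0}^{M-1}\nu^j\xi_{n+1+j}+\nu^M\xi_{n+1+M}+\epsilon_{n+1}^i-\ell\epsilon_n^i.\tag{21}
$$

By orthogonality, the first term has norm at most $\delta$. Also $\sum_i\|P_na_i\|^2\le\dim V_n\le2C+1$. Minkowski's inequality, (17) and (19) give, for every $n\ge2$,

$$
\Big(\frac1K\sum_i\|\sigma_n^i\|^2\Big)^{1/2}\le\delta+(2+\ell)\nu^M+2(1+\ell)\,b\sqrt{\frac{2C+1}K}\le\delta+\frac{2\varepsilon}3.
$$

With $K=1$ and $b=0$, this proves (b). For (a), each $N$ has an index $i$ with $\|\sigma^i\|_N^2\le4+N(\delta+2\varepsilon/3)^2$. Some index occurs for infinitely many $N$, which proves (a).

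**Randomized optimizers.** Fix $N$ and an orthonormal basis of $\mathcal H$. We simulate $N$ samples with the answers (18), now choosing nonrandom directions. Consider the $N(C+1)$ random vectors $v_n-k_n$ and $q_{n,j}-k_n$ in order. The law of each depends only on directions that have already been chosen.

The tail of any vector in the basis tends to zero. For each of these random vectors, we can therefore choose an index such that its component beyond that index has norm less than $\min(\tau,\varepsilon)$, except with probability at most $\varepsilon/(N(C+1))$. Choose every later direction to be an unused basis vector beyond all indices chosen so far. After sample $N$, choose in the same way the $d_{n,j}$ with $N<n\le N+M$, and finally one vector $a$.

Let $c:=(1-\ell)ba$, and define $h_n$ as before with $a$ in place of $a_i$. It is nonzero, since $\|h_n\|^2\ge r^2(1-\nu^{2M})$. Let $\zeta_n:=h_n/\|h_n\|$, and define the first $N$ costs by (20). Now $\|\epsilon_n\|\le\nu^M$, so (17) and (21) give the claimed bound on $\|\sigma_n^c\|$.

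With probability at least $1-\varepsilon$, all the tail bounds hold. On that event, the arguments of $g$ in positions $j,\dots,C+1$ have absolute value less than $\tau$ at $q_{n,j}$. By Lemma 4(i), the run on the true costs equals the simulated run. Finally, the unit vector $\xi_n+r\zeta_n$ lies in the span of directions chosen after $v_n$, so

$$
\|e_n\|\ge\langle e_n,\ \xi_n+r\zeta_n\rangle\ge1-\varepsilon\quad\text{for all }n\le N.
$$

This proves (c). ∎

### D. Proofs of the Corollaries

*Proof of Corollary 1.* For each $\theta$, generate $w^\theta$ and $x^\theta$ by (6) and (8), using the decisions (13). We claim that $w_n^\theta-v_n=\Xi_n(\theta-\theta_n)$. This is immediate for $n=1$. If it holds at $n-1$, then

$$
w_n^\theta=Az_{n-1}+\lambda A\,\Xi_{n-1}(\theta-\theta_{n-1})+\bar\psi_n+\Psi_n\theta,
$$

and subtracting $v_n$ proves it at $n$. Also $\|\Xi_n\|\le R/2$, because $\|\lambda A\|\le\rho$.

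Let $\eta_n:=\sqrt2/\|\chi\|_n$, and omit the initial samples with $\|\chi\|_n=0$, which contribute nothing. The projection is nonexpansive, so

$$
\langle\chi_n,\theta-\theta_n\rangle\le\frac{\|\theta-\theta_n\|^2-\|\theta-\theta_{n+1}\|^2}{2\eta_n}+\frac{\eta_n}2\|\chi_n\|^2 .
$$

The steps $\eta_n$ are nonincreasing, the ball has diameter $2$, and $\sum_{n\le N}\|\chi_n\|^2/\|\chi\|_n\le2\|\chi\|_N$. Summing gives

$$
\sum_{n\le N}\langle u_n,w_n^\theta-v_n\rangle=\sum_{n\le N}\langle\chi_n,\theta-\theta_n\rangle\le2\sqrt2\,\|\chi\|_N\le\sqrt2\,R\|u\|_N.
$$

The conclusion of Lemma 3 thus holds with $B_i=2$, and the proof of (10) applies unchanged. ∎

*Proof of Corollary 2.* For each rational $\ell'\in[0,1/\rho)$, consider the continuous maps $Y\times\mathcal S\to Y$ that are $\ell'$-Lipschitz in the first argument. This class is separable in the supremum norm, so it has a countable dense subset.

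For each map $\phi$ in these subsets, use the model $\phi(\operatorname{Proj}_Y y_{n-1},s_n)$ for $n\ge2$, with sensitivity bound $\ell'$. At $n=1$, all models predict one fixed point of $Y$. Assumption 2 holds with any positive $D\ge\operatorname{diam}Y$. Run (6)–(9) with any positive priors. The decisions are averages of points of $Y$, so they lie in $Y$.

Fix a rational $\ell'\in[\ell,1/\rho)$ and $\eta>0$. Some model with sensitivity bound $\ell'$ is uniformly within $\eta$ of $\psi$, so its prediction error has norm at most $\|\sigma_n\|+\eta$ for $n\ge2$. Dividing (10) by $\sqrt N$ and letting $N\to\infty$ gives

$$
\operatorname{rms}(e)\le\Gamma(\rho,\ell')\big(\operatorname{rms}(\sigma)+\eta\big).
$$

Let $\eta\to0$ and $\ell'\to\ell$. ∎

*Proof of Corollary 3.* Substituting (15) into (10) gives, for all $N$,

$$
\big(1-\gamma_u\Gamma(\rho,\ell_i)\big)\|e\|_N\le\Gamma(\rho,\ell_i)\,b_0+5\Lambda(\ell_i)B_iR .
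$$

This proves the first claim. For the converse, apply Theorem 2(b) with $\varepsilon<\gamma_u-(1-\rho_C\ell)$. Then $\|e_n\|\ge1$ for all $n$, and

$$
\|\sigma^c\|_N\le2+\gamma_u\sqrt N\le2+\gamma_u\|e\|_N.\qquad∎
$$
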